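# SHARP RADII OF CONVERGENCE FOR THE DUAL VARIABLE METRIC ALGORITHM WITH GREENSTADT'S UPDATE

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Han proved that his dual variable metric algorithm with Greenstadt's update converges locally and superlinearly at a regular solution, provided the Hessian $H$ of the Lagrangian is non-singular there. The corresponding primal algorithm does not need this hypothesis. We determine what it costs, for equality constraints and unit steps. Let $\|H^{-1}\|=O(1/\nu)$, keep the dimension ($n\ge4$) and all other regularity constants fixed, and start with the exact matrix $H^{-1}$. The worst-case radius of convergence is then of exact order $\nu^2$. For typical starting points there is a second threshold, of exact order $\nu$. On every problem the algorithm converges from all but a fraction $O(\varepsilon/\nu)$ of the ball of radius $\varepsilon$ about the solution. On an explicit problem, for $\varepsilon\le\sqrt\nu$, it diverges to infinity from all but a fraction $O(\nu/\varepsilon)$ of that ball. We also give a convex problem with singular $H$ on which, for an open dense set of starting matrices, the algorithm diverges from points arbitrarily near the solution.

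## 1. Introduction

A variable metric method for constrained optimization can approximate either the Hessian of the Lagrangian or its inverse. Han developed the first, or primal, approach in [8] and the second, or dual, approach in [7]. His dual Algorithm D2 uses an update of Greenstadt [6] and requires neither a positive definite Hessian nor a penalty term. Its convergence theorem [7, Theorem 5.4] does require the Hessian to be non-singular. This is a real restriction, since a well-conditioned problem has a singular or nearly singular Hessian whenever some variable enters it linearly or nearly linearly.

In this work we show that the restriction cannot be removed, and we find how the domain of convergence shrinks with the smallest singular value $\nu$ of the Hessian. Convergence from all starting points is guaranteed up to a distance of order $\nu^2$, and convergence from most starting points up to a distance of order $\nu$. Neither order can be improved. In the examples that show this, the Hessian is positive definite, the starting matrix is exact, every dual subproblem is strictly convex, and the iterates tend to infinity. On the same problems the primal algorithm converges from a ball whose radius does not depend on $\nu$.

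Section 2 describes the algorithm and earlier work. Section 3 contains the sufficient conditions for convergence. In Section 4 we show that Greenstadt's update can turn one large matrix error into unbounded growth. This is applied to nearly singular Hessians in Section 5, which contains the main result, and to singular Hessians in Section 6. Section 7 contains some comments.

We write $\|\cdot\|$ for the $\ell_2$ vector and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Superscripts number vectors, and a bar marks the next iterate. The relation $\alpha\asymp\beta$ means $\alpha=O(\beta)$ and $\beta=O(\alpha)$. For $a\in R^2$, $a^\perp$ is $a$ rotated through a right angle.

## 2. Algorithm

We consider the problem

$$(P)\qquad \min_x f(x)\quad\text{s.t.}\quad h(x)=0,$$

where $f:R^n\to R$ and $h:R^n\to R^q$, $q<n$, are twice continuously differentiable. Let $L(x,v)=f(x)+v^Th(x)$, and let $(x^*,v^*)$ be a Kuhn-Tucker pair. We take $x^*=0$ and put

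$$H=\nabla_{xx}L(0,v^*),\qquad J=\nabla h(0)^T,\qquad \mathcal K=\begin{bmatrix}H&J^T\\J&0\end{bmatrix}.$$

**Definition 2.1** Let $M\ge1$ and $0<\nu\le1$. Problem (P) belongs to the class $\mathcal P(M,\nu)$ if

(a) for $\|x\|,\|x'\|\le1$ and all $v$,
$$\|\nabla_{xx}L(x,v)-H\|\le M(\|x\|+\|v-v^*\|),\qquad \|\nabla h(x)-\nabla h(x')\|\le M\|x-x'\|;$$

(b) $\|\mathcal K\|\le M$, $\|\mathcal K^{-1}\|\le M$, and $z^THz\ge\|z\|^2/M$ whenever $Jz=0$;

(c) $\|H^{-1}\|\le M/\nu$. □

Conditions (a) and (b) quantify the smoothness and Jacobian uniqueness assumptions of [7]. Only (c) involves $\nu$.

For $y\ne0$ define

$$Q_y=I-\frac{yy^T}{y^Ty},\qquad R(s,y)=\frac{sy^T+ys^T}{y^Ty}-\frac{(s^Ty)\,yy^T}{(y^Ty)^2}.$$

Splitting $s$ along and across $y$ shows that $\|R(s,y)\|_F\le\sqrt2\,\|s\|/\|y\|$.

**Algorithm D2** [7]

Step 1. Choose a point $x=x^0$ and a symmetric matrix $A=A_0$.

Step 2. Find a stationary point $\bar v$ of the dual subproblem
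$$\min_v\ \tfrac12\nabla_xL(x,v)^TA\,\nabla_xL(x,v)-v^Th(x).$$
Put $\bar x=x-A\nabla_xL(x,\bar v)$, and stop if $(\bar x,\bar v)$ is a Kuhn-Tucker pair.

Step 3. With $s=\bar x-x$ and $y=\nabla_xL(\bar x,\bar v)-\nabla_xL(x,\bar v)$, put $\bar A=A+R(s-Ay,y)$. Return to Step 2 with $(\bar x,\bar A)$. □

Step 2 is equivalent to the linear system

$$(2.1)\qquad s=-A\nabla_xL(x,\bar v),\qquad h(x)+\nabla h(x)^Ts=0 .$$

Since $A-R(Ay,y)=Q_yAQ_y$, for every symmetric $A^*$ we have

$$(2.2)\qquad \bar A-A^*=Q_y(A-A^*)Q_y+R(s-A^*y,\,y).$$

A run *diverges* if every step is uniquely defined and $\|x^k\|\to\infty$. Termination at $(0,v^*)$ counts as superlinear convergence.

The local theory of such updates is due to Broyden, Dennis and Moré [2], Dennis and Moré [4], and Dennis and Walker [5]. For primal algorithms without condition (c), see [8] and Bonnans [1]. Explicit neighborhoods of convergence are known for unconstrained BFGS and DFP [12], and for Broyden's direct and inverse updates for equations [9]. These results give sufficient conditions, and we know of no matching examples for Algorithm D2.

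Section 3 follows the arguments of [2, 4, 7] while keeping track of $\nu$. The idea of following unit steps in two variables after a large matrix error comes from Powell's study of BFGS and DFP [11]. Fitting a function to prescribed gradients is a standard device in counterexamples [3, 10]; those two papers concern global convergence with line searches.

## 3. Convergence Theorems

In this section (P) belongs to $\mathcal P(M,\nu)$, all constants depend only on $M$, and $E=A-H^{-1}$.

**Lemma 3.1** There is $c_0>0$ such that, if $\|x\|\le c_0$ and $\|E\|\le c_0$, then (2.1) has a unique solution, and $\Delta=\|\bar x\|+\|\bar v-v^*\|$ satisfies

$$(3.1)\qquad \Delta=O\big((\|E\|+\|x\|)\|x\|\big),\qquad \Delta\le\tfrac12\|x\|,$$
$$(3.2)\qquad \Delta=O(\|x\|^2+\|Ey\|),$$
$$(3.3)\qquad \|y-Hs\|\le2M\|x\|\,\|s\|.$$

*Proof.* Put $\mu=\bar v-v^*$ and $r=\nabla_xL(x,v^*)+\nabla h(x)\mu$. Multiplying the first equation of (2.1) by $H$ gives the equivalent system

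$$(3.4)\qquad \begin{aligned}H\bar x+\nabla h(x)\mu&=Hx-\nabla_xL(x,v^*)-HEr,\\ \nabla h(x)^T\bar x&=\nabla h(x)^Tx-h(x).\end{aligned}$$

Move the term $HE\nabla h(x)\mu$ to the left. The matrix of the system is then $\mathcal K+O(\|E\|+\|x\|)$, and the right side is $O((\|E\|+\|x\|)\|x\|)$. For small $c_0$ this gives uniqueness and (3.1).

Also $r=\nabla_xL(\bar x,\bar v)-y=-y+O(\Delta)$. Hence (3.4) gives $\Delta=O(\|x\|^2+\|Ey\|+\|E\|\Delta)$, and the last term can be absorbed. Finally, (3.3) follows by integrating $\nabla_{xx}L(\cdot,\bar v)-H$ along the step. □

**Theorem 3.2** There are $c_1,c_2>0$ such that Algorithm D2 is well defined and converges Q-superlinearly to $(0,v^*)$ in each of the following cases:

(a) $\|x^0\|\le c_1\nu^2$ and $\|A_0-H^{-1}\|_F\le c_1$;

(b) $\|x^0\|^2\le c_2\nu\|Hx^0\|$ and $A_0=H^{-1}$.

*Proof.* (a) Suppose that Lemma 3.1 applies and $0<\|x\|\le\nu/(4M^2)$. Then $s\neq0$, and (3.3) gives

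$$\|y\|\ge\frac{\nu\|s\|}{2M},\qquad \|s-H^{-1}y\|\le\frac{2M^2\|x\|\,\|s\|}{\nu}.$$

By (2.2),

$$(3.5)\qquad \|\bar E\|_F\le\Big(\|E\|_F^2-\frac{\|Ey\|^2}{\|y\|^2}\Big)^{1/2}+\frac{6M^3\|x\|}{\nu^2}.$$

For small $c_1$, induction gives $\|x^k\|\le2^{-k}c_1\nu^2$ and $\|E_k\|_F\le(1+12M^3)c_1\le c_0$. Squaring (3.5) and summing shows that $\|E_ky^k\|/\|y^k\|\to0$. Since $\|y^k\|=O(\|x^k\|)$, (3.2) yields
$$\|x^{k+1}\|+\|v^{k+1}-v^*\|=o(\|x^k\|).$$

(b) Let $x^0\ne0$. The hypothesis implies $\|x^0\|\le c_2M\nu$, so (3.1) gives $\|x^1\|=O(\|x^0\|^2)=O(c_2^2\nu^2)$. By (3.3), $y^0=-Hx^0+O(\|x^0\|^2)$. Thus $\|y^0\|\ge\frac12\|Hx^0\|$ for small $c_2$, and (2.2) gives

$$\|E_1\|_F=O\Big(\frac{\|x^0\|^2}{\nu\|Hx^0\|}\Big)=O(c_2).$$

Part (a) therefore applies to $(x^1,A_1)$. □

**Corollary 3.3** If $A_0=H^{-1}$, the algorithm converges Q-superlinearly from all points of the ball $\|x^0\|\le\varepsilon$ outside a set of relative volume $O(\sqrt n\,\varepsilon/\nu)$.

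*Proof.* Take a unit vector $z$ with $Jz=0$, and put $e=Hz/\|Hz\|$. Then $\|Hx\|\ge|z^THx|\ge|e^Tx|/M$. A point of the ball that violates the condition of Theorem 3.2(b) therefore lies in the slab $|e^Tx|\le M\varepsilon^2/(c_2\nu)$. A central slab of half-width $\theta\varepsilon$ occupies a fraction $O(\sqrt n\,\theta)$ of the ball. □

## 4. Growth of the Iterates

All our examples contain the same strongly convex function of $w\in R^2$. Let $K=\operatorname{diag}(1,3)$, $\|w\|_K^2=w^TKw$, and

$$\phi(w)=\tfrac12\|w\|_K^2+\tfrac16\big(\|w\|_K^2-4\big)_+^3 .$$

This function is quadratic on the unit disc. Its gradient is $\gamma(\|w\|_K)Kw$, where $\gamma(m)=1+(m^2-4)_+^2$. The function $\gamma$ is non-decreasing, and

$$(4.1)\qquad \gamma(m')/\gamma(m)\ge(m'/m)^2\quad\text{for } m'\ge m\ge3 .$$

With $g^k=\nabla\phi(w^k)$, $s^k=w^{k+1}-w^k$ and $y^k=g^{k+1}-g^k$, Greenstadt's method for $\phi$ is

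$$(4.2)\qquad w^{k+1}=w^k-S_kg^k,\qquad S_{k+1}=Q_{y^k}S_kQ_{y^k}+R(s^k,y^k).$$

**Lemma 4.1** Let $n=2+q$. Suppose that at every point $(w,0)$ we have $h=0$, $\nabla h^T=[\,0\ \ I\,]$ and $\nabla f=(\nabla\phi(w),0)$. Suppose that Algorithm D2 reaches such a point with

$$A=\begin{bmatrix}P&G\\G^T&N\end{bmatrix},\qquad N\text{ non-singular}.$$

Then all later iterates have the form $(w,0)$, the block $N$ does not change, and $w$ and $S=P-GN^{-1}G^T$ follow (4.2).

*Proof.* With $g=\nabla\phi(w)$, system (2.1) gives $\bar v=-N^{-1}G^Tg$ and the step $(-Sg,0)$. The gradient difference has the form $(y,0)$. By (2.2) with $A^*=0$, the new blocks are $Q_yPQ_y+R(-Sg,y)$, $Q_yG$ and $N$. Their Schur complement is the matrix in (4.2). □

In the next lemma the iterates alternate between two $K$-orthogonal lines. The update uses Euclidean projections, so each step removes only a fixed fraction of a large matrix error.

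**Lemma 4.2** For each $C\ge1$ and each positive integer $\kappa$ there is $\rho_0$ with the following property. Let $\rho\ge\rho_0$, and let $a=(a_1,a_2)$ be a unit vector with $|a_1a_2|\ge1/C$. Suppose that $\rho^{-\kappa}\le\|w^0\|\le1$, that $S_0$ is symmetric, and that for some $\eta$

$$\|S_0-\eta aa^T\|\le C,\qquad \frac1C\le\frac{|\eta|}{\rho^2}\le C,\qquad \frac1C\le\frac{\rho\,|a^Tg^0|}{\|g^0\|}\le C .$$

Then (4.2) is well defined and $\|w^k\|\to\infty$.

*Proof.* All constants depend only on $C$ and $\kappa$. Angles between lines are measured in the $K$-inner product.

For odd $k$ let $l_k$ be the line spanned by $a$. For even $k$ let $l_k$ be the $K$-orthogonal line, which is spanned by $(3a_2,-a_1)$. The Euclidean cosine between these two lines is at least $2/(3C)$. Put

$$m_k=\|w^k\|_K,\qquad \gamma_k=\gamma(m_k),\qquad \lambda_k=m_k/m_{k-1},\qquad \theta_k=\angle(w^k,l_k).$$

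*One step.* Suppose $\lambda_j\ge2$. Then $\gamma_j\ge\gamma_{j-1}$, so the vector
$$y^{j-1}=K(\gamma_jw^j-\gamma_{j-1}w^{j-1})$$
has norm $\asymp\gamma_jm_j$, while $\|s^{j-1}\|=O(m_j)$. Let $a^j$ be a unit vector with $(a^j)^Ty^{j-1}=0$. Then $S_j$ is defined, and

$$(4.3)\qquad S_j=\eta_ja^j(a^j)^T+O(1/\gamma_j),\qquad \eta_j=(a^j)^TS_{j-1}a^j .$$

The vector $a^j$ is $K$-orthogonal to $\gamma_jw^j-\gamma_{j-1}w^{j-1}$, so

$$(4.4)\qquad \angle(a^j,l_{j+1})\le\theta_j+O(1/\lambda_j).$$

The secant equation $S_jy^{j-1}=s^{j-1}$ gives $w^{j+1}=w^{j-1}-S_jg^{j-1}$. Hence

$$(4.5)\qquad w^{j+1}=-\eta_j\big((a^j)^Tg^{j-1}\big)a^j+O(m_{j-1}).$$

If $\theta_{j-1}$, $\theta_j$ and $1/\lambda_j$ are small, both $a^j$ and $w^{j-1}$ make a small angle with $l_{j+1}$. The first term of (4.5) then has norm $\asymp|\eta_j|\gamma_{j-1}m_{j-1}$.

*Two steps.* Call $k\ge1$ *good* if $w^0,\dots,w^{k+1}$ are defined and
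$$\theta_{k-1},\ \theta_k,\ \theta_{k+1},\ 1/\lambda_k,\ 1/\lambda_{k+1}\ \le\ \delta,$$
where $\delta$ is a sufficiently small constant. Let $k$ be good. By (4.5) with $j=k$,
$$|\eta_k|\gamma_{k-1}\asymp\lambda_k\lambda_{k+1}\ge\delta^{-2}.$$
By (4.4), $|(a^k)^Ta^{k+1}|$ is bounded away from zero. By (4.3),
$$\eta_{k+1}=\eta_k\big((a^k)^Ta^{k+1}\big)^2+O(1/\gamma_k),$$
and therefore $|\eta_{k+1}|\asymp|\eta_k|$. Now (4.5) with $j=k+1$ gives
$$\lambda_{k+1}\lambda_{k+2}\asymp|\eta_k|\gamma_k,\qquad \angle(w^{k+2},a^{k+1})=O\big(1/(\lambda_{k+1}\lambda_{k+2})\big).$$
Together with (4.4), these estimates provide a constant $D$ such that, for every good $k$,

$$(4.6)\qquad \lambda_{k+2}\ge\frac{\gamma_k}{D\gamma_{k-1}}\,\lambda_k,\qquad \theta_{k+2}\le\theta_{k+1}+\frac D{\lambda_{k+1}} .$$

*The first steps.* We have $\gamma_0=1$, $\theta_0=O(1/\rho)$ and $w^1=-\eta(a^Tg^0)a+O(m_0)$. Thus $\lambda_1\asymp\rho$ and $\theta_1=O(1/\rho)$.By (4.4), $\eta_1=\eta(a^Ta^1)^2+O(1)$ has modulus $\asymp\rho^2$. So (4.5) gives $\lambda_2\asymp\rho$ and $\theta_2=O(1/\rho)$. For large $\rho$ the index $1$ is good.

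*Induction.* Put $k_0=\kappa+1$. We apply (4.6) $k_0$ times, using only $\gamma_k\ge\gamma_{k-1}$. For large $\rho$ this gives $\lambda_j\ge c\rho$ and $\theta_j=O(1/\rho)$ for $1\le j\le k_0+2$, with a constant $c>0$. In particular
$$m_{k_0}\ge(c\rho)^{\kappa+1}\rho^{-\kappa}\ge3.$$

If $k>k_0$ and all indices up to $k$ are good, then (4.1) and (4.6) give $\lambda_{k+2}\ge\lambda_k^3/D\ge2\lambda_k$. Consequently $\sum_{j\le k+2}1/\lambda_j$ and $\theta_{k+2}$ are $O(1/\rho)$, uniformly in $k$, and $k+1$ is good. Hence every index is good, and $m_k\to\infty$. □

## 5. Nearly Singular Hessians

In this section $\nu$ is small and all constants are absolute. Write $x=(w,\xi,t)\in R^2\times R\times R$, and put

$$a=\tfrac12(\sqrt3,1),\qquad b=a^\perp+\nu^{1/4}a,\qquad \beta=-9(1-\sqrt\nu).$$

Choose a smooth function $\chi$ which equals $1$ on $[\nu^2,\nu]$, vanishes outside $[\nu^2/2,2\nu]$, and satisfies $\chi^{(j)}(t)=O(|t|^{-j})$ for $j\le3$. A product of two rescaled cut-off functions will do. Fix a smooth function $\omega$ on $R^2$ which equals $1$ on the unit disc and vanishes outside the disc of radius $2$. Define

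$$\pi(x)=\nu^2\chi(t)\,\omega(w/t)\,\big(t\,b^Tw+\tfrac12\beta t^2\big),$$

with $\pi=0$ for $t\le0$. For $\sigma\in\{0,1\}$, problem $(P_\sigma)$ is given by

$$(5.1)\qquad \begin{aligned} f(x)&=\phi(w)+\tfrac12\xi^2+\tfrac12\nu(\xi+t)^2-\sigma\nu\xi^2a^Tw+\pi(x),\\ h(x)&=(\xi,\ t+\sigma\xi^2).\end{aligned}$$

Its only Kuhn-Tucker pair is $x^*=0$, $v^*=0$. There $J=[\,0\ \ I\,]$ and

$$(5.2)\qquad H=\operatorname{diag}\left(K,\begin{bmatrix}1+\nu&\nu\\\nu&\nu\end{bmatrix}\right),\qquad H^{-1}=\operatorname{diag}\left(K^{-1},\begin{bmatrix}1&-1\\-1&1+1/\nu\end{bmatrix}\right).$$

On the support of $\pi$ we have $t\ge\nu^2/2$ and $\|w\|\le2t$, and the derivatives of $\pi$ of order $j\le3$ are $O(\nu^2t^{2-j})$. Its second derivatives are thus $O(\nu^2)$ and its third derivatives are $O(1)$. It follows that both problems belong to $\mathcal P(M,\nu)$ with an absolute constant $M$. Both satisfy the hypotheses of Lemma 4.1 on the plane $\xi=t=0$.

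The smallest eigenvalue of $H$ is at least $\nu/3$. Hence $(P_0)$, whose constraints are linear, has a strongly convex objective on all of $R^4$.

Put $d=(\nu K^{-1}a,0,1)$ and $u=(a,1,1)$, so that $Hd=\nu u$ and $u^Tu=3$. For $\nu^2\le\tau\le\nu$, differentiation gives

$$(5.3)\qquad \nabla f(\tau d)=\tau(\nu u+\nu^2p),\qquad p=(b,\ 0,\ \beta+\nu b^TK^{-1}a).$$

We first show that one step from this ray leads to divergence.

**Lemma 5.1** Let $x=\tau d$ with $\nu^2\le\tau\le\nu$, and let $A=H^{-1}+E$ be symmetric with $\|E\|=O(\nu^{3/2})$. For small $\nu$, Algorithm D2 diverges from $(x,A)$ on both problems (5.1).

*Proof.* The matrix $A$ is positive definite, so the step is unique. By (2.1) it ends at a point $\bar x=(\bar w,0,0)$. Put $\bar g=K\bar w$ and $r=\nabla_xL(x,\bar v)$. From $s=-Ar$ we obtain

$$(I+HE)r=\nu\tau u-(\bar g,0,0).$$

The $w$-component of $r$ is $\tau(\nu a+\nu^2b)$, so the first two rows give $\bar g=-\tau\nu^2b+O(\nu^{3/2}\|r\|)$. The whole system gives $\|r\|=O(\nu\tau+\|\bar g\|)$. Hence $\|r\|=O(\nu\tau)$ and

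$$(5.4)\qquad \nabla\phi(\bar w)=\bar g=-\tau\nu^2\big(a^\perp+\nu^{1/4}a+O(\sqrt\nu)\big).$$

The constraint gradients are equal at $x$ and $\bar x$, so (5.3) gives $y-Hs=-\tau\nu^2p$. Let $e$ be the unit vector along the $t$-axis. By (5.2),

$$y=-\nu\tau\big(u+O(\nu)\big),\qquad s-H^{-1}y=\nu\tau\big(\beta e+O(\nu)\big).$$

Substitution in (2.2) yields

$$(5.5)\qquad \bar A=H^{-1}-\frac\beta3\big(eu^T+ue^T\big)+\frac\beta9uu^T+O(\nu).$$

We compute the Schur complement $S$ of Lemma 4.1 in two stages. The $(t,t)$ entry of $\bar A$ is $1/\nu+O(1)$, and its other entries are $O(1)$. Eliminating $t$ therefore leaves

$$\begin{bmatrix}K^{-1}&0\\0&1\end{bmatrix}-(1-\sqrt\nu)\begin{bmatrix}aa^T&a\\a^T&1\end{bmatrix}+O(\nu).$$

In this matrix the $(\xi,\xi)$ entry is $\sqrt\nu+O(\nu)$ and the $(w,\xi)$ block is $-a+O(\sqrt\nu)$. Thus the block $N$ of $\bar A$ is positive definite, and eliminating $\xi$ gives

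$$(5.6)\qquad S=-\nu^{-1/2}aa^T+O(1).$$

Take $\rho=\nu^{-1/4}$ and $\eta=-\rho^2$. By (5.4), $|a^T\bar g|/\|\bar g\|\asymp1/\rho$ and $\|\bar w\|\asymp\tau\nu^2\ge\rho^{-16}$. Lemmas 4.1 and 4.2, with $\kappa=17$, complete the proof. □

The terms multiplied by $\sigma$ in (5.1) send most starting points exactly onto this ray.

**Lemma 5.2** In problem $(P_1)$ let $A_0=H^{-1}$, and let $x^0=(w,\xi,t)$ satisfy

$$(5.7)\qquad \|x^0\|\le\sqrt\nu,\qquad|\xi|\ge\nu,\qquad|t|\ge2\nu .$$

For small $\nu$ we have $x^1=\xi^2d$ and $\|A_1-H^{-1}\|=O(\nu^{3/2})$.

*Proof.* Put $\tau=\xi^2$, which lies in $[\nu^2,\nu]$. We have $\nabla\pi(x^0)=0$, and the step is unique because $A_0$ is positive definite. The linearized constraints give $\bar\xi=0$ and $\bar t=\tau$. In the equation $Hs=-\nabla_xL(x^0,\bar v)$, the $w$-rows give $K\bar w=\nu\tau a$, and the $t$-row gives $\bar v_2=-\nu\tau$. Thus $x^1=\tau d$.

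By (5.1) and (5.3),

$$y-Hs=\nu^2\tau p+\big(\nu\tau a,\ \ 2\nu\xi\,a^Tw+2\nu\xi\tau,\ \ 0\big).$$

The $t$-component of this vector is $O(\nu^2\tau)$, and the others are $O(\nu^{3/2}|\xi|)$. Hence (5.2) gives $\|s-H^{-1}y\|=O(\nu^{3/2}|\xi|)$.

The $\xi$-component of $Hs$ is $-(1+\nu)\xi+\nu(\tau-t)$, and $\nu|\tau-t|\le2\nu^{3/2}\le2\sqrt\nu\,|\xi|$. Therefore $\|y\|\ge|\xi|/2$. The estimate for $A_1$ now follows from (2.2). □

We can now state the main result.

**Theorem 5.3** There are absolute constants $M$ and $\nu_0>0$ such that, for $0<\nu\le\nu_0$, the problems $(P_0)$ and $(P_1)$ belong to $\mathcal P(M,\nu)$ and have positive definite $H$, and Algorithm D2 with $A_0=H^{-1}$ behaves as follows.

(a) On $(P_0)$, which has a strongly convex objective and linear constraints, it diverges from a non-empty open subset of the ball $\|x^0\|<2\nu^2$.

(b) On $(P_1)$ it diverges from every point satisfying (5.7). For every $\varepsilon\le\sqrt\nu$, these points fill all but a fraction $O(\nu/\varepsilon)$ of the ball $\|x^0\|\le\varepsilon$.

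*Proof.* (a) Lemma 5.1 applies to $x^0=\nu^2d$ with $E=0$. Since the constraints are linear, $x^1$ lies in the plane $\xi=t=0$ for every starting point. Moreover, $(x^1,A_1)$ depends continuously on $x^0$ near $\nu^2d$. With its constant $C$ doubled, Lemma 4.2 therefore applies throughout a neighborhood of $\nu^2d$.

(b) Combine Lemmas 5.2 and 5.1. The excluded points lie in the two slabs $|\xi|<\nu$ and $|t|<2\nu$. □

Part (a) matches Theorem 3.2(a), and part (b) matches Corollary 3.3, up to constant factors. The matrix tolerance in Theorem 3.2(a) also has the right order. Indeed, by (5.4) and (5.5), the divergent run from $\nu^2d$ satisfies $\|x^1\|=O(\nu^4)$ and $\|A_1-H^{-1}\|_F=O(1)$.

For $n>4$, append variables $z\in R^{n-4}$, add $\frac12\|z\|^2$ to $f$, impose the constraints $z=0$, and extend $d$, $u$ and $p$ by zeros. The proofs of Lemmas 5.1 and 5.2 are unchanged, except that $z$ is also eliminated from (5.5). Its diagonal block is $I+O(\nu)$ and its off-diagonal blocks are $O(\nu)$, so (5.6) still holds. Both thresholds are therefore sharp in every fixed dimension $n\ge4$.

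## 6. Singular Hessians

When $H$ is singular, one might hope that Han's theorem survives with some other matrix in place of $H^{-1}$. Consider the convex problem

$$(6.1)\qquad \min_{(w,t)\in R^2\times R}\ \phi(w)\quad\text{s.t.}\quad t=0 .$$

It satisfies (a) and (b) of Definition 2.1, with $H=\operatorname{diag}(K,0)$.

**Theorem 6.1** For every $A_0$ in an open dense set of symmetric $3\times3$ matrices, each neighborhood of the solution of (6.1) contains a non-empty open set from which Algorithm D2 diverges. Consequently no matrix can take the place of $H^{-1}$ in [7, Theorem 5.4] for this problem and this algorithm.

*Proof.* Partition $A_0$ as in Lemma 4.1, so that $G$ is a vector and $N$ is a number. Assume that $N\ne0$, that $S=P-GG^T/N$ is non-singular, and that both components of $z=-S^{-1}G/N$ are non-zero. These conditions define an open dense set. The constants below may depend on $A_0$.

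Near the solution, the first step from $(w^0,t)$ is $(-Sg^0-tG/N,\,-t)$, where $g^0=Kw^0$. The gradient difference is $(y,0)$, with $y=-K(Sg^0+tG/N)$. We may therefore prescribe small $t$ and $y$ and solve for $w^0$. Doing so gives

$$g^0=tz+O(\|y\|),\qquad g^1=g^0+y=tz+O(\|y\|).$$

For large $\rho$ and a constant $\Lambda$ to be chosen, prescribe

$$t=1/\rho,\qquad p=\rho z^\perp+\Lambda z,\qquad y=-tp/\|p\|^2 .$$

By (2.2) with $A^*=0$, the blocks of $A_1$ are

$$\bar P=Q_yPQ_y+R(K^{-1}y,y)=O(1),\qquad \bar G=Q_yG+p,\qquad \bar N=N .$$

Furthermore,

$$\bar G^Tg^1/t=\big(p+O(1)\big)^T\big(z+O(1/\|p\|)\big)=\Lambda\|z\|^2+O(1),$$

where the last constant does not depend on $\Lambda$. Fix $\Lambda$ so that this quantity is at least $1$, and let $\rho\to\infty$.

The new Schur complement is $\eta aa^T+O(1)$, with $a=\bar G/\|\bar G\|$ and $\eta=-\|\bar G\|^2/N$. We have

$$|\eta|\asymp\rho^2,\qquad \frac{|a^Tg^1|}{\|g^1\|}\asymp\frac1\rho,\qquad \|w^1\|\asymp\frac1\rho,\qquad a\to\frac{z^\perp}{\|z\|}.$$

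Lemmas 4.1 and 4.2, with $\kappa=2$, give divergence, while $\|x^0\|=O(1/\rho)$. Openness follows as in Theorem 5.3(a). □

## 7. Comments

(1). The divergence is caused by the update. If $A_k=H^{-1}$ is kept fixed, Lemma 3.1 gives quadratic convergence from the ball of radius $c_0$, whatever $\nu$ may be.

(2). The primal counterpart of D2 [8] updates an approximation $B$ of $H$ by Powell's formula $\bar B=B+R(y-Bs,s)$. Its step satisfies (3.4) with $(B-H)s$ in place of $HEr$, and
$$\bar B-H=Q_s(B-H)Q_s+R(y-Hs,s).$$
The last term is $O(\|x\|)$, with no factor $\nu^{-2}$. The proofs of Lemma 3.1 and Theorem 3.2(a) therefore give a radius depending only on $M$, even for singular $H$. Han [7, Section 7] remarked that his primal and dual theorems do not directly imply one another. Theorems 5.3 and 6.1 show that the two algorithms do behave differently.

(3). The penalty Lagrangian of [7, Section 6] removes the dependence on $\nu$. For a suitable $\alpha$ depending only on $M$, the matrix $H+\alpha J^TJ$ is uniformly positive definite. The problem with objective $f+\frac\alpha2\|h\|^2$ then belongs to $\mathcal P(M',1)$, with $M'$ depending only on $M$, and Theorem 3.2 applies. By Theorem 5.3(a), this modification matters even for strongly convex problems.

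(4). Our results concern unit steps and Greenstadt's update. They make no claim about line searches or about the BFGS version D1 of Han's algorithm.
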